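# A Short Convergence Proof for Feature Multi-Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature multi-selection algorithms of Sabato and Kalai (2013) use a few judgments of each feature to predict the loss attainable with any other number of judgments. Their main theorem states that these predictions converge uniformly. We give a short analysis, based on Hoeffding's inequality and the perturbation of one quadratic form.

The theorem cannot be proved in its entirety, because its bound for the Scoring algorithm is false. We replace that bound by one with the correct dependence on the budget. For the Full algorithm we prove the published statement, under its authors' definition of $O(\cdot)$, at the published sample size. Under the usual definition, that statement requires either a restriction on the number of features or a change in the order of two steps of the algorithm. We prove both versions, the second with an improved rate.

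## 1. Introduction

This paper concerns linear prediction from features that can be judged repeatedly, each time with fresh noise. A learner sees $k\ge2$ judgments of each of $d$ features on $m$ labeled objects. It must then divide a budget of $B$ judgments among the features. Sabato and Kalai (2013) do this by estimating the value of each allocation, and their Theorem 3.1 bounds the error of all these estimates at once.

A single feature already shows why a short proof should exist. Averaging $r$ judgments of it reduces the squared loss by
$$\frac{b^2}{\sigma^2+v/r},$$
where $b$, $\sigma^2$ and $v$ are moments that do not depend on $r$. Once these three numbers are estimated well, so is the value of every $r$. With many features the ratio becomes a quadratic form, and the argument has three steps:

1. Estimate $O(d^2)$ moments by Hoeffding's inequality.
2. Deduce that the covariance matrix of every allocation is estimated with a small relative error.
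3. Observe that inversion preserves relative error, and that the quantity being estimated is at most $1$.

These steps suffice whenever the published bound is below a fixed constant. Two further short lemmas extend the result to the remaining sample sizes. We need no surrogate loss, Rademacher complexity, net of the sphere, bound on the norm of a predictor, or union bound over allocations. The only outside results used for the upper bounds are the Hoeffding and Golden–Thompson inequalities.

Our contributions are (a) a short proof of the guarantee for the Full algorithm, (b) a corrected guarantee for the Scoring algorithm, from the same argument, and (c) examples showing that the corrections are necessary.

## Related Work

The only earlier proof of the theorem that we know of is the original one. It writes the estimate as the minimum of an unbiased surrogate loss and bounds the Rademacher complexity of that loss on a ball. It then places the minimizers in the ball by a net argument, and takes a union bound over allocations.

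Our tools come from the literature on regression. Closest in method are Kuchibhotla et al. (2018), who control least squares on all small subsets of features by deterministic inequalities in the errors of the sample moments. They discuss entrywise errors, relative errors, and the use of $\mathbb E[Y^2]$ to bound the regression function. Perturbation bounds for multiple correlations appear in Dümbgen (1998) and Das and Kempe (2008), and our Lemma A.1 is an elementary bound of this kind. Merlis et al. (2025) obtain uniformity over noise levels from the concentration of covariance matrices, for known noise covariances and predictors of bounded norm.

Lemma A.3 is standard. It combines the regularized whitening used by Hsu et al. (2014) with the method of Ahlswede and Winter (2002), in the form given by Gross (2011). We include its proof.

Finally, noise-corrected covariance matrices are known to be indefinite in high dimension (Loh and Wainwright, 2012). Datta and Zou (2017) repair them by a projection in the entrywise maximum norm. One of our examples shows how the Frobenius projection can fail in that regime.

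## 2. Preliminary assumptions and definitions

We use the model of Sabato and Kalai. A labeled object $(O,Y)$ is drawn from a fixed distribution. Given $(O,Y)$, all judgments are independent, and the law of a judgment $X[a]$ of feature $a\in[d]$ depends only on $a$ and $O$. Judgments and labels lie in $[-1,1]$. Put $\mu[a]=\mathbb E[X[a]\mid O]$ and
$$\Sigma=\mathbb E[\mu\mu^T],\qquad b=\mathbb E[Y\mu],\qquad v[a]=\mathbb E\big[\mathrm{Var}(X[a]\mid O)\big]\le 1 .$$

A *repeat vector* $\mathbf r\in\mathbb N^d$ assigns $r[a]$ judgments to feature $a$. For $B\ge1$, let $R_B$ be the set of repeat vectors with $\sum_a r[a]\le B$. We omit the trivial vector $\mathbf r=0$. Throughout, $S$ is the support of $\mathbf r$ and $n=|S|$, so that $n\le\bar B=\min(B,d)$. A subscript $S$ restricts a vector or a matrix to these coordinates. We write $\preceq$ for the positive semidefinite order, and set
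$$\lambda=\min_{\mathbf r\in R_B}\lambda_{\min}(\Sigma_S).$$
Then $\lambda\le1$. We assume $\lambda>0$, since otherwise the guarantees are empty.

Let $\bar X\in\mathbb R^S$ hold the average judgments under $\mathbf r$, and let $\ell(\mathbf r)=\min_w\mathbb E[(w^T\bar X-Y)^2]$. Conditioning on $(O,Y)$ gives $\mathbb E[Y\bar X]=b_S$ and
$$\Sigma_{\mathbf r}:=\mathbb E[\bar X\bar X^T]=\Sigma_S+\mathrm{Diag}(v[a]/r[a])_{a\in S}\ \succeq\ \Sigma_S\ \succeq\ \lambda I. \tag{1}$$
Completing the square, we obtain the quantity to be estimated:
$$\mathrm{obj}(\mathbf r):=\mathbb E[Y^2]-\ell(\mathbf r)=b_S^T\Sigma_{\mathbf r}^{-1}b_S\in[0,1]. \tag{2}$$

## 3. Feature Multi-Selection Algorithms

The training set consists of $m$ independent labeled objects, with $k\ge2$ judgments of every feature. Let $\bar x_i\in[-1,1]^d$ be the average judgments of object $i$, and let $y_i$ be its label. Let $\hat v[a]$ be the unbiased sample variance of the $k$ judgments of $a$, averaged over the objects. Define
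$$\hat b=\frac1m\sum_i y_i\bar x_i,\qquad \hat G=\frac1m\sum_i\bar x_i\bar x_i^T,\qquad \hat\Sigma=\hat G-\mathrm{Diag}(\hat v)/k .$$
The means of $\hat v$, $\hat b$ and $\hat G$ are $v$, $b$ and $G=\Sigma+\mathrm{Diag}(v)/k$.

Each algorithm greedily increases an estimate of (2) of the form
$$Q_{\mathbf r}(P)=\hat b_S^T(P+\hat V_{\mathbf r})^\dagger\,\hat b_S,\qquad \hat V_{\mathbf r}=\mathrm{Diag}(\hat v[a]/r[a])_{a\in S}.$$
Here $P$ estimates $\Sigma_S$, and $\dagger$ denotes the pseudo-inverse.

### 3.1. The Scoring Algorithm

The Scoring algorithm keeps only the diagonal of $\hat\Sigma$, with negative entries replaced by zero:
$$\widehat{\mathrm{obj}}_s(\mathbf r)=Q_{\mathbf r}\big(\mathrm{Diag}(\max\{0,\hat\Sigma_{aa}\})_{a\in S}\big).$$

### 3.2. The Full Algorithm

Let $\mathrm{psd}(A)$ be the symmetric matrix $A$ with its negative eigenvalues replaced by zero. This projection can be applied before or after restricting to $S$:
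$$\widehat{\mathrm{obj}}_f(\mathbf r)=Q_{\mathbf r}\big(\mathrm{psd}(\hat\Sigma)_S\big),\qquad \widehat{\mathrm{obj}}_{\rm loc}(\mathbf r)=Q_{\mathbf r}\big(\mathrm{psd}(\hat\Sigma_S)\big).$$
The published algorithm uses the first objective. The published proof deletes the unused features first, and so in effect analyzes the second, which we call *local*. We treat both.

### 3.3. Guarantees

Theorem 3.1 of Sabato and Kalai asserts that with probability at least $1-\delta$, for all $\mathbf r\in R_B$,
$$|\widehat{\mathrm{obj}}_f(\mathbf r)-\mathrm{obj}(\mathbf r)|\le O\!\left(\frac{\bar B^3\ln(Bd/\delta)}{\lambda^2\sqrt m}\right)\quad\text{if } m\ge\tilde\Omega\!\left(\frac{\bar B\ln(\bar Bd/\delta)}{\lambda^2}\right), \tag{F}$$
and, when $\Sigma$ is diagonal,
$$|\widehat{\mathrm{obj}}_s(\mathbf r)-\mathrm{obj}(\mathbf r)|\le O\!\left(\frac{\ln(Bd/\delta)}{\lambda^2\sqrt m}\right)\quad\text{if } m\ge\tilde\Omega\!\left(\frac{\ln(d/\delta)}{\lambda^2}\right). \tag{S}$$
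Their appendix defines $O(\beta)$ as $C\beta+C'$, whereas a convergence rate needs the usual meaning, $C\beta$. We address both readings, and read the logarithms as being at least $1$.

**Theorem 3.1.** *Let $\delta\in(0,1)$, $L=\ln(4d/\delta)$ and $\epsilon=2\sqrt{L/m}$. With probability at least $1-\delta$, the following hold for all $\mathbf r\in R_B$.*

*(a) If $m\ge400\bar BL/\lambda^2$, then*
$$|\widehat{\mathrm{obj}}_{\rm loc}(\mathbf r)-\mathrm{obj}(\mathbf r)|\le\frac{15\bar B^2\epsilon}{\lambda}$$
*and*
$$-\min\Big\{1,\frac{15\sqrt d\,\epsilon}{\lambda}\Big\}\le\widehat{\mathrm{obj}}_f(\mathbf r)-\mathrm{obj}(\mathbf r)\le\frac{15\bar B^2\epsilon}{\lambda}.$$

*(b) If $\Sigma$ is diagonal and $m\ge64L/\lambda^2$, then*
$$|\widehat{\mathrm{obj}}_s(\mathbf r)-\mathrm{obj}(\mathbf r)|\le\frac{4\epsilon}{\lambda}+4\epsilon\sqrt{\frac n\lambda}+\frac{2n\epsilon^2}{\lambda}.$$

The proof is in Appendix A.2. Part (a) gives (F), at the published sample size, in three forms:

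- With its authors' definition of $O(\cdot)$, (F) holds as published.
- With the usual definition, (F) holds for the local objective, and the bound improves by a factor of order at least $\bar B\sqrt L/\lambda$.
- With the usual definition, (F) holds for the published objective whenever $d\le\bar B^6L/\lambda^2$. This includes every $B\ge d$.

Part (b) gives (S) for each single feature, and more generally whenever $n\le\sqrt L/\lambda^2$. It does not give (S) in general. The next theorem shows that neither (S) nor the unrestricted form of (F) can be recovered.

**Theorem 3.2.** *Let $k=2$. In each case below there is an instance in which, with probability at least $3/4$, some $\mathbf r\in R_B$ satisfies the stated inequality.*

*(a) For all large $m$, with $B=1$, $d=2m$ and $\lambda=1/4$:*
$$\widehat{\mathrm{obj}}_f(\mathbf r)\le\mathrm{obj}(\mathbf r)-1/20.$$

*(b) For $m\ge6$, with $B=d=m^2$ and $\Sigma=I$:*
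$$\widehat{\mathrm{obj}}_s(\mathbf r)\ge\mathrm{obj}(\mathbf r)+m/2.$$

*(c) For any odd $B=d\ge3$ and all sufficiently large $m$, with $\Sigma=I$:*
$$|\widehat{\mathrm{obj}}_s(\mathbf r)-\mathrm{obj}(\mathbf r)|\ge\tfrac1{60}\sqrt{\bar B/m}.$$

The proof is in Appendix A.3. Take $\delta=1/4$. In (a) and (b), the published conditions on the sample size hold for large $m$, and the published bounds are $O(\ln m/\sqrt m)$. Thus (a) refutes the unrestricted (F) under the usual reading, and (b) refutes (S) under both readings. Parts (b) and (c) show that, for constant $\lambda$, both terms involving $n$ in Theorem 3.1(b) are necessary up to logarithmic factors.

### 3.4. Implementation

The local objective needs one eigendecomposition, of dimension at most $\bar B$, for each candidate $\mathbf r$. The Full algorithm already computes a pseudo-inverse of this size, so the order of its cost per candidate is unchanged. The decomposition of the $d\times d$ matrix is no longer needed.

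## 4. Examples

Theorem 3.2 uses two constructions, each of which points to a step in the original proof.

In the first, the object is a uniform sign $Y$, which is also its label. Every judgment of every feature is $(Y+\xi)/2$, where $\xi$ is a fresh uniform sign. When $d=2m$, the matrix $\hat\Sigma$ has many negative eigenvalues, and removing them inflates its diagonal. Hence positive definiteness of $\hat\Sigma_S$ does not imply $\mathrm{psd}(\hat\Sigma)_S=\hat\Sigma_S$, which the original proof uses.

In the second, the object is a uniform vector $X\in\{-1,1\}^d$, and every judgment of $a$ equals $X[a]$. The label is the constant $1$ in part (b), and the majority of the coordinates in part (c). Each score is estimated well, as the original proof argues. However, the objective is a sum of $n$ scores, and their errors accumulate.

## 5. Conclusions

Uniform convergence for feature multi-selection follows from the convergence of the sample moments and the stability of one quadratic form. This view improves the rate for the Full algorithm, shows where its projection belongs, and gives the dependence of the Scoring error on the budget. We have not tried to optimize the dependence on $\lambda$, or the power of $\bar B$ for the local objective.

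## A. Analysis

### A.1. Notations

We write $\pm A\preceq A'$ for $-A'\preceq A\preceq A'$, and $\|\cdot\|$ for the Euclidean and operator norms. Let
$$\hat\Sigma_{\mathbf r}=\hat\Sigma_S+\hat V_{\mathbf r},\qquad \gamma=\epsilon\sqrt{n/\lambda},\qquad u=\bar B\epsilon/\lambda,\qquad t=\sqrt d\,\epsilon/\lambda .$$
Since $\lambda\le1$, we have $\gamma\le\min(u,t)$. Let $\mathcal E$ be the event that every entry of $\hat G$, $\hat b$ and $\hat v$ is within $\epsilon$ of its mean.

### A.2. Proof of Theorem 3.1

Hoeffding's inequality states that an average of $m$ independent variables, each confined to an interval of length $2$, misses its mean by more than $\epsilon$ with probability at most $2e^{-m\epsilon^2/2}$. The event $\mathcal E$ involves at most $3d^2$ such averages, since the sample variances lie in $[0,2]$. It therefore fails with probability at most $6d^2e^{-2L}\le\delta/2$.

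By the definitions,
$$\begin{aligned}
\hat\Sigma-\Sigma&=\hat G-G-\mathrm{Diag}(\hat v-v)/k,\\
\hat\Sigma_{\mathbf r}-\Sigma_{\mathbf r}&=(\hat G-G)_S+\mathrm{Diag}\Big(\big(\tfrac1{r[a]}-\tfrac1k\big)(\hat v[a]-v[a])\Big)_{a\in S}.
\end{aligned}\tag{3}$$
On $\mathcal E$, all entries of these matrices are at most $2\epsilon$ in absolute value, for every $\mathbf r$. The first lemma turns such estimates into an estimate of the objective.

**Lemma A.1.** *Suppose that $\mathcal E$ holds, and that $M$ is symmetric with $\pm(M-\Sigma_{\mathbf r})\preceq\eta\Sigma_{\mathbf r}$ for some $\eta\le1/2$. Then*
$$|\hat b_S^TM^{-1}\hat b_S-\mathrm{obj}(\mathbf r)|\le2\eta+4\gamma+2\gamma^2 .$$

*Proof.* Let $\|x\|_*^2=x^T\Sigma_{\mathbf r}^{-1}x$, $q=\|b_S\|_*^2$ and $\hat q=\|\hat b_S\|_*^2$. By (2), $q=\mathrm{obj}(\mathbf r)\le1$, and by (1), $\|\hat b_S-b_S\|_*\le\gamma$. Thus $|\hat q-q|\le2\gamma+\gamma^2$. Inversion reverses the order of positive definite matrices, so $\hat b_S^TM^{-1}\hat b_S=\hat q/(1+\rho)$ for some $|\rho|\le\eta$. Finally,
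$$\Big|\frac{\hat q}{1+\rho}-q\Big|=\frac{|\hat q-q-\rho q|}{1+\rho}\le2(2\gamma+\gamma^2+\eta).\qquad\square$$

This lemma is all that is needed for part (b), and for the local objective when $m\ge64\bar B^2L/\lambda^2$. Up to constants, that already covers the sample sizes reached by the original argument, whose Lemma A.4 drops a factor $n^2$ from the exponent in its last display.

To reach the smaller sample size stated in (F), we use one lemma for $B\le d$ and one for $B>d$. The first holds for every sample.

**Lemma A.2.** *Both $\widehat{\mathrm{obj}}_f(\mathbf r)$ and $\widehat{\mathrm{obj}}_{\rm loc}(\mathbf r)$ lie in $[0,B]$.*

*Proof.* Each has the form $Q=Q_{\mathbf r}(P)$ with $P\succeq0$ and $P\succeq\hat\Sigma_S$. Let $M=P+\hat V_{\mathbf r}$. Since $r[a]\le B$, we have $\hat G_S\preceq P+B\hat V_{\mathbf r}\preceq BM$. For $w=M^\dagger\hat b_S$ we have $Q=w^T\hat b_S=w^TMw\ge0$. By Cauchy–Schwarz and $|y_i|\le1$,
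$$Q^2=(w^T\hat b_S)^2\le w^T\hat G_Sw\le BQ.\qquad\square$$

**Lemma A.3.** *If $t\le1$, then with probability at least $1-\delta/2$,*
$$\pm(\hat G-G)\preceq t(\Sigma+\lambda I). \tag{4}$$

*Proof.* Let $z_i=(\Sigma+\lambda I)^{-1/2}\bar x_i$, $Z_i=z_iz_i^T-\mathbb E[z_iz_i^T]$ and $s=d/\lambda^2$. We have $\|z_i\|^2\le d/\lambda$. Also $\mathbb E[z_iz_i^T]\preceq I/\lambda$, because $G\preceq\Sigma+I\preceq(\Sigma+\lambda I)/\lambda$. Hence
$$\|Z_i\|\le s,\qquad \mathbb E[Z_i^2]\preceq\mathbb E\big[\|z_i\|^2z_iz_i^T\big]\preceq sI.$$
Take $\theta=t/(2s)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E[e^{\pm\theta Z_i}]\preceq e^{\theta^2s}I$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. Applying it to one independent summand at a time gives $\mathbb E\operatorname{tr}e^{\pm\theta\sum_iZ_i}\le d\,e^{m\theta^2s}$. By Markov's inequality,
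$$\mathbb P\Big[\Big\|\sum_iZ_i\Big\|>mt\Big]\le2d\,e^{m\theta^2s-m\theta t}=2d\,e^{-L}=\delta/2 .$$
The complementary event is (4). $\square$

*Proof of Theorem 3.1.* Assume $\mathcal E$, and if $t\le1/10$ assume also (4). This has probability at least $1-\delta$, and neither event depends on $\mathbf r$. Fix any $\mathbf r\in R_B$. For part (a) we consider three cases.

*Case 1: $u\le1/4$.* By (3), both $\hat\Sigma_S-\Sigma_S$ and $\hat\Sigma_{\mathbf r}-\Sigma_{\mathbf r}$ have norm at most $2n\epsilon\le2u\lambda\le\lambda/2$. Hence $\hat\Sigma_S\succ0$, and the local projection leaves it unchanged. Lemma A.1 with $M=\hat\Sigma_{\mathbf r}$ and $\eta=2u$ gives
$$|\widehat{\mathrm{obj}}_{\rm loc}(\mathbf r)-\mathrm{obj}(\mathbf r)|\le8u+2u^2\le9\bar B\epsilon/\lambda .$$
Moreover $\mathrm{psd}(\hat\Sigma)_S\succeq\hat\Sigma_S\succ0$, so $\widehat{\mathrm{obj}}_f(\mathbf r)\le\widehat{\mathrm{obj}}_{\rm loc}(\mathbf r)$.

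*Case 2: $u>1/4$ and $B\le d$.* By Lemma A.2 and (2), both objectives differ from $\mathrm{obj}(\mathbf r)$ by at most $B=\bar B<4\bar Bu=4\bar B^2\epsilon/\lambda$.

*Case 3: $t\le1/10$.* Since $\epsilon\le t\lambda$, (3) and (4) give
$$\hat\Sigma\succeq(1-t)\Sigma-2t\lambda I\succeq-2t\lambda I,\qquad \pm(\hat\Sigma_{\mathbf r}-\Sigma_{\mathbf r})\preceq t\Sigma_S+2t\lambda I.$$
By the first inequality, $0\preceq P-\hat\Sigma_S\preceq2t\lambda I$ for both $P=\mathrm{psd}(\hat\Sigma)_S$ and $P=\mathrm{psd}(\hat\Sigma_S)$. Adding the second inequality and using (1),
$$\pm(P+\hat V_{\mathbf r}-\Sigma_{\mathbf r})\preceq t\Sigma_S+4t\lambda I\preceq5t\,\Sigma_{\mathbf r}.$$
By Lemma A.1, both objectives differ from $\mathrm{obj}(\mathbf r)$ by at most $14t+2t^2\le15t$.

If $B\le d$, then Case 1 or Case 2 applies. If $B>d$, then $\bar B=d$, so the assumption on $m$ puts us in Case 3, and $t\le\bar B^2\epsilon/\lambda$. This proves the bound for the local objective and the upper bound for $\widehat{\mathrm{obj}}_f$.

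For the lower bound, $\widehat{\mathrm{obj}}_f(\mathbf r)-\mathrm{obj}(\mathbf r)\ge-1$ always holds. If $15t<1$, Case 3 improves this to $-15t$.

For part (b), the assumption on $m$ gives $\epsilon\le\lambda/4$. Thus $\hat\Sigma_{aa}\ge\lambda-2\epsilon>0$, and $\widehat{\mathrm{obj}}_s(\mathbf r)=\hat b_S^TM^{-1}\hat b_S$, where $M$ is the diagonal part of $\hat\Sigma_{\mathbf r}$. Since $\Sigma_{\mathbf r}$ is also diagonal, $\|M-\Sigma_{\mathbf r}\|\le2\epsilon$. Lemma A.1 with $\eta=2\epsilon/\lambda$ gives the claim. $\square$

### A.3. Proof of Theorem 3.2

*Proof of (a).* In the first construction of Section 4, every entry of $\Sigma$ is $1/4$, $v[a]=1/4$ and $b[a]=1/2$. For $B=1$ this gives $\lambda=1/4$, and $\mathrm{obj}(\mathbf e_a)=1/2$ for each standard unit vector $\mathbf e_a$. Take $d=2m$ and $\delta=1/4$. Then $\mathcal E$ has probability at least $7/8$, and $\epsilon\to0$ as $m\to\infty$. Assume $\mathcal E$.

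Let $N=\mathrm{psd}(\hat\Sigma)-\hat\Sigma\succeq0$. The matrix $\hat G$ has rank at most $m$, so its kernel contains $m$ orthonormal vectors. Each such vector $w$ satisfies
$$w^TNw\ge-w^T\hat\Sigma w=\tfrac12w^T\mathrm{Diag}(\hat v)w\ge\tfrac18-\tfrac\epsilon2 .$$
Thus $\operatorname{tr}N\ge m(1/8-\epsilon/2)$, and $N_{aa}\ge1/16-\epsilon/4$ for some $a$. By (3), $\hat\Sigma_{aa}+\hat v[a]\ge1/2-2\epsilon$. For large $m$ it follows that
$$\widehat{\mathrm{obj}}_f(\mathbf e_a)=\frac{\hat b[a]^2}{\hat\Sigma_{aa}+\hat v[a]+N_{aa}}\le\frac{(1/2+\epsilon)^2}{9/16-3\epsilon}.$$
The right-hand side tends to $4/9<1/2-1/20$. $\square$

In the second construction, $\Sigma=I$, $v=\hat v=0$ and $\hat\Sigma_{aa}=1$. Therefore
$$\widehat{\mathrm{obj}}_s(\mathbf r)-\mathrm{obj}(\mathbf r)=\sum_{a\in S}\Delta_a,\qquad\Delta_a=\hat b[a]^2-b[a]^2 .$$
Since $B=d$, every nonempty subset of $[d]$ is a possible support.

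*Proof of (b).* With $Y=1$ we have $b=0$, and the $\hat b[a]$ are independent averages of $m$ uniform signs. Each $\Delta_a$ has mean $1/m$ and variance at most $2/m^2$. For $S=[d]$ and $d=m^2$, the sum has mean $m$ and variance at most $2$. By Chebyshev's inequality, it is at least $m/2$ with probability at least $1-8/m^2\ge3/4$. $\square$

*Proof of (c).* With the majority label, $b[a]$ is the probability that the other $d-1$ signs sum to zero:
$$b[a]=\beta=2^{-(d-1)}\binom{d-1}{(d-1)/2}\in\Big[\frac1{\sqrt{2d}},\frac12\Big].$$
By the central limit theorem, $\sqrt m\,\Delta_a$ converges in law to a centered normal variable with variance $4\beta^2(1-\beta^2)\ge3\beta^2$. So for large $m$, the event $|\Delta_a|<\beta/(10\sqrt m)$ has probability at most $1/10$.

By Markov's inequality, with probability at least $4/5$ this event occurs for at most half of the features. Among the remaining features, at least $d/4$ have $\Delta_a$ of the same sign. Taking these as $S$ gives an error of at least
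$$\frac{d\beta}{40\sqrt m}\ge\frac1{60}\sqrt{\frac dm}.\qquad\square$$
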